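\documentclass[reqno,10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[paper=letterpaper,margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ba}{\bm{a}}
\newcommand{\bp}{\bm{p}}
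\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\diag}{D_{\mathrm{diag}}}
\newcommand{\avg}{\frac1N\sum_{i=1}^N}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title[Games of controls beyond the mean field scaling]{The limit of closed-loop Nash equilibria in aggregative games of controls beyond the mean field scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the large population limit of closed-loop Nash equilibria for players who interact through the aggregate $\theta_N\sum_j a^j$ of their controls. Mean field games of controls correspond to $\theta_N$ of order $1/N$. We cover the whole range up to {\it constant} $\theta_N$, which is the scaling of Cournot competition and of price impact games. We assume non-degenerate idiosyncratic noise, smooth Lipschitz state costs, trading costs satisfying Hahn's stability conditions, and a sufficiently large bound on the controls. Additive common noise is allowed. The limits of approximate equilibria (with public signals, and with regret measured in mean square) are exactly the weak solutions of a forward-backward system. If $\theta_N\to0$, this system is a mean field game of controls or a mean field game with market clearing. If $\theta_N\to\theta>0$, its drift is no longer given by the derivative of its Hamiltonian, and the closed-loop and open-loop limits can differ. We prove uniqueness and a convergence rate for short horizons, and for Lasry--Lions monotone data when $\theta$ is small. On the other hand, for every $\theta>0$ we construct a game without common noise which is both Lasry--Lions and displacement monotone, has a unique closed-loop equilibrium for each $N$, and violates propagation of chaos along a convergent sequence of initial laws.
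\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

\subsection*{Games of controls and the size of a player}

Mean Field Games of Controls (MFGC) are meant to describe large populations which interact through a price determined by their actions. In the basic $N$-player model, player $i$ controls the state
\begin{equation}\label{state}
dX^i_t=a^i_t\,dt+\sqrt2\,dW^i_t+\sqrt{2\sigma_0}\,dW^0_t,\qquad X^i_0=\xi^i\in\R^d,
\end{equation}
and minimizes
\begin{equation}\label{cost}
\E\bigg[\int_0^T\Big(L(a^i_t,S^N_t)+F(X^i_t,m^N_t)\Big)dt+G(X^i_T,m^N_T)\bigg],\qquad S^N_t=\theta_N\sum_{j=1}^Na^j_t,\quad m^N_t=\frac1N\sum_{j=1}^N\delta_{X^j_t}.
\end{equation}
One may think of $X^i$ as an inventory and of $a^i$ as a rate of trading or production. We call $S^N$ the price, so that $\theta_N>0$ is the price impact of one player. The model case is linear impact,
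\begin{equation}\label{linear}
L(a,s)=\frac\gamma2|a|^2+a\cdot s,\qquad\gamma\ge0.
\end{equation}

The theory of MFGC takes $\theta_N$ of order $1/N$, so the market is assumed to become deeper in proportion to the number of its participants. In Cournot competition, and in price impact games such as those of \cite{CLV,MMN}, the impact coefficient is instead a fixed feature of the market. Each player can then change the cost of every other player by an amount of order one, however large $N$ is. We ask whether such games have a large population limit, and for which $\theta_N$ the limit is a mean field game.

\subsection*{The Nash system and its limit}

Closed-loop equilibria are described by the Nash system
\begin{equation}\label{nash}
\begin{cases}
\displaystyle-\partial_tu^{N,i}-\sum_j\Delta_ju^{N,i}-\sigma_0\sum_{j,j'}\tr(D_{jj'}u^{N,i})-\sum_ja^{j}\cdot D_ju^{N,i}=L\Big(a^i,\theta_N\sum_ja^j\Big)+F(x^i,m^N_{\bx}),\\[3mm]
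\ba=\ba^N(\diag\bu^N),\qquad u^{N,i}(T,\bx)=G(x^i,m^N_{\bx}).
\end{cases}
\end{equation}
Here $m^N_{\bx}$ is the empirical measure of $\bx$, and $\diag\bu^N=(D_iu^{N,i})_{i\le N}$. The map $\bp\mapsto\ba^N(\bp)$ gives the equilibrium of the static game with costs $L(a^i,\theta_N\sum_ja^j)+a^i\cdot p^i$.

Jackson and M\'esz\'aros \cite{JM2} showed, for monotone games in the mean field scaling, that the off-diagonal derivatives of $\ba^N$ are of order $1/N$. This is the first step in their construction of the master equation. Our starting point is that this property of $\ba^N$ does not need the mean field scaling. For \eqref{linear}, with unconstrained controls,
\[
a^{N,i}(\bp)=-\frac1{\gamma+\theta_N}\bigg(p^i-\frac{\theta_N}{\gamma+(N+1)\theta_N}\sum_{j=1}^Np^j\bigg),
\]
and the coefficient of the sum is less than $1/N$ for every $\theta_N$. When one player wishes to buy more, the others absorb her order, and the equilibrium price hardly moves. Strong interactions are thus {\it screened} in equilibrium.

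Screening does not erase the player's own impact from her first order condition. Accordingly, we define $\alpha_\theta$ and $H_\theta$ by
\begin{equation}\label{alpha}
(D_aL+\theta D_sL)\big(\alpha_\theta(p,s),s\big)+p=0,\qquad H_\theta(p,s)=-L\big(\alpha_\theta(p,s),s\big)-\alpha_\theta(p,s)\cdot p.
\end{equation}
Suppose that $\theta_N\to\theta$ and $\rho_N:=(N\theta_N)^{-1}\to\rho$. We will show that the limit of the game, written here for deterministic solutions, is
\begin{equation}\label{LS}\tag{LS}
\begin{cases}
-\partial_tu-\Delta u+H_\theta(Du,S_t)=F(x,m_t),& u_T=G(\cdot,m_T),\\[1mm]
\partial_tm-\Delta m+\dv\big(m\,\alpha_\theta(Du,S_t)\big)=0,& m|_{t=0}=m_0,\\[1mm]
\displaystyle\int_{\R^d}\alpha_\theta(Du_t,S_t)\,dm_t=\rho\,S_t.
\end{cases}
\end{equation}
There are three regimes.
\begin{itemize}
\item If $\theta=0$ and $\rho>0$, then $H_0$ is the usual Hamiltonian, $\alpha_0=-D_pH_0$, and \eqref{LS} is the MFGC system.
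\item If $\theta=\rho=0$, the last equation is a market clearing condition, and \eqref{LS} is a price formation mean field game.
\item If $\theta>0$, then $\rho=0$ and the market clears, but $D_pH_\theta=-\alpha_\theta+\theta\,D_p\alpha_\theta\,D_sL$. For \eqref{linear},
\begin{equation}\label{cdef}
-D_pH_\theta=c\,\alpha_\theta,\qquad c=1+\frac\theta{\gamma+\theta}\in(1,2].
\end{equation}
The players do not follow the characteristics of their own Hamilton--Jacobi equation.
\end{itemize}

\subsection*{Related literature}

\textit{Weak interactions.} Convergence of closed-loop equilibria was proved through the master equation in \cite{CDLL}. Lacker \cite{La} proved it by compactness and without monotonicity, the limits being weak equilibria which may carry extra randomness. See \cite{LLF} for common noise. For MFGC, in the sense of \cite{CL}, convergence results are given in \cite{Dj,PT,JM1}, and the master equation is solved in \cite{JM2}. In \cite{CJR}, closed-loop and open-loop equilibria of monotone games are shown to be close under a quantitative weak interaction condition. In all of these works the effect of one player on the cost of another is small.

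\textit{Price formation.} Mean field games with market clearing were studied in \cite{GS}. In \cite{FT} they are obtained as limits of finite markets of price takers, and in \cite{EST} as limits of a finite trading game with vanishing impact. Closed-loop equilibria of price impact games have mostly been studied in linear-quadratic models. For fixed $N$ they are constructed in \cite{MMN}, where they are found to differ from the open-loop ones. The large population discussions in \cite{MMN,FB} rescale the impact by $1/N$. We do not know of an earlier limit theorem for closed-loop equilibria of nonlinear games with $N\theta_N\to\infty$.

\textit{Extended systems.} Forward-backward systems whose drift is not $-D_pH$ were introduced by Lions and Souganidis \cite{LiSo}, who were motivated by homogenization. Here such a system arises from Nash equilibria.

\subsection*{Main results and the ideas of the proofs}

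The precise statements are Theorems \ref{thm.limit}, \ref{thm.rate} and \ref{thm.critical}.

\begin{theorem}[Informal summary]
Suppose that $F$ and $G$ are smooth and Lipschitz, that $L$ is a sum over goods of costs satisfying Hahn's conditions, and that the controls lie in a sufficiently large cube. Let $\theta_N\to\theta<\infty$ and $\rho_N\to\rho<\infty$.
\begin{enumerate}
\item The limit points of approximate closed-loop equilibria, in the sense of Definition \ref{def.eq}, are exactly the weak solutions of \eqref{LS}.
\item Suppose that $T$ is small, or that the data are Lasry--Lions monotone with $L$ of Cournot form and $\theta$ is small. Then \eqref{LS} has a unique solution. Exact equilibria converge to it with mean square error $O(N^{-1}(\log N)^{d+1})$, plus the squared errors in the parameters and the initial law.
\item Consider \eqref{linear} with $d=1$, $\sigma_0=0$, $F=0$ and any fixed $\theta_N=\theta>0$. For symmetric data with $G=G(x)$ convex and non-constant, the closed-loop and open-loop limits differ. For a suitable convex $G$ and horizon $T$, the system \eqref{LS} can have three solutions. Moreover, along a convergent sequence of initial laws, the price in the exact equilibrium has a random limit.
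\end{enumerate}
\end{theorem}

So a mean field game is the correct limit whenever $\theta_N\to0$, however slowly, and this range cannot be enlarged. At constant impact there is still a closed limit system, but neither Lasry--Lions nor displacement monotonicity makes it well posed. The uniform derivative estimates of \cite{JM2} then have no analogue (Remark \ref{rmk.estimates}). Our Lagrangians are less general than those of \cite{JM2}, and we do not construct classical solutions of a master equation. The proof has four steps.
\newline\newline
\textit{Step 1 - screening.} We show that an approximate equilibrium of the static game determines the price, with constants independent of $N$ (Proposition \ref{prop.screen}). This is more than stability of the controls, since the price is $\rho_N^{-1}$ times the average control and $\rho_N$ may tend to zero.
\newline\newline
\textit{Step 2 - comparison with one random field.} We do not differentiate the Nash system. We solve the first and third equations of \eqref{LS} in the filtration of the $N$-player game, with the empirical measure in place of $m$. The solution $u$ is a semimartingale with values in a Hilbert space, as in the treatment of common noise in \cite{CDLL,CS}. The value of player $i$ is close to $u_t(X^i_t)$, with an error governed by the covariation of $u$ with $W^i$. Since the $W^i$ are orthogonal, these covariations are small on average. The principle that few players can be pivotal for a common outcome goes back to \cite{FLP,AS}, and a related idea underlies \cite{La}.
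\newline\newline
\textit{Step 3 - compactness and stability.} By Step 2, the empirical flow is an approximate fixed point of the map whose fixed points solve \eqref{LS}. Compactness identifies the limits. A perturbation of the Lasry--Lions computation \cite{LL} gives the rate.
\newline\newline
\textit{Step 4 - loss of uniqueness.} For \eqref{linear} we reduce \eqref{LS} to a Burgers equation and a scalar equation. Since $c>1$, the players cross the characteristics of the Burgers equation. This lets us prescribe the curvature which two groups of players meet at each time, and so make the scalar equation non-monotone.

\subsection*{Organization of the paper} Section \ref{sec.main} contains the assumptions and the statements. Sections \ref{sec.static} and \ref{sec.uniform} carry out Steps 1 and 2. The three theorems are proved in Sections \ref{sec.compact}, \ref{sec.mono} and \ref{sec.critical}. Appendix \ref{app.A} treats the game for fixed $N$, and Appendix \ref{app.B} proves two lemmas on the limit equations.

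\section{Notation, assumptions and statement of the results}\label{sec.main}

\subsection{Notation}

We write $|\bz|_N^2=\frac1N\sum_i|z^i|^2$ for an $N$-tuple $\bz$, and $\E_t$ for conditional expectation given $\cF_t$. The integral of $\phi$ against $m$ is $\langle\phi,m\rangle$, and $\|\cdot\|_j$ is the norm of $W^{j,\infty}(\R^d)$. We fix an integer $k>d/2+2$ and set
\[
\|m-m'\|_{-k}=\sup\big\{\langle\phi,m-m'\rangle:\|\phi\|_k\le1\big\}.
\]
This distance metrizes weak convergence on the space $\cP(\R^d)$ of probability measures. Let $\V$ be the separable Hilbert space with norm
\[
\|\phi\|_\V^2=\sum_{|\beta|\le k}\int_{\R^d}|D^\beta\phi(x)|^2(1+|x|)^{-2d-2}dx.
\]
The sets $\{|\phi(0)|+\|D\phi\|_{k+1}\le C\}$ are compact in $\V$, and $\|\phi\|_\V\le C\|\phi\|_k$. The heat semigroup is strongly continuous on $\V$. By Sobolev embedding, $x\mapsto\delta_x$ is a $C^2$ map into $\V^*$, and
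\begin{equation}\label{sobolev}
|\phi(x)|+|D\phi(x)|+|D^2\phi(x)|\le C(1+|x|)^{d+1}\|\phi\|_\V.
\end{equation}
We use It\^o's formula and Burkholder's inequalities for Hilbert space valued semimartingales \cite{Me}. Unless we say otherwise, constants $C$ are independent of $N$, of $\rho$ and of the strategies, and are uniform over $\theta$ in the interval $\Theta$ below.

\subsection{Assumptions}

The following three assumptions are in force throughout.

\begin{assumption}[State costs]\label{as.state}
For $\Phi\in\{F,G\}$ and all $m,m'\in\cP(\R^d)$,
\[
\|D_x\Phi(\cdot,m)\|_{k+1}\le C,\qquad\|\Phi(\cdot,m)-\Phi(\cdot,m')\|_{k+1}\le C\|m-m'\|_{-k}.
\]
We set $K_0=\sup|D_xG|+T\sup|D_xF|$ and fix $K>K_0$.
\end{assumption}

\begin{assumption}[Trading costs]\label{as.market}
Controls take values in $A=[-R,R]^d$, with $R>1$. We have $L(a,s)=\sum_{l=1}^dL_l(a_l,s_l)$, with each $L_l$ smooth on $[-R,R]\times\R$. There are a compact interval $\Theta\subset[0,\infty)$ and constants $\lambda,\Lambda,s_*>0$ such that, for each $l$ and each $\theta'\in\Theta$, the marginal cost $M=\partial_aL_l+\theta'\partial_sL_l$ satisfies
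\begin{gather}
\lambda\le\partial_aM\le\Lambda,\qquad\lambda\le\partial_sM\le\Lambda,\qquad|\partial_sL_l|\le\Lambda,\label{hahn}\\
\pm M(0,\pm s_*)\ge K,\qquad\pm M\big(\pm(R-1),\mp s_*\big)\ge K.\label{slack}
\end{gather}
\end{assumption}

\begin{assumption}[Scaling and initial data]\label{as.scale}
We have $N\ge2$, $\theta_N\in\Theta\setminus\{0\}$, $\theta_N\to\theta$ and $\rho_N=(N\theta_N)^{-1}\to\rho<\infty$. The $\xi^i$ are i.i.d.\ with law $\mu_N$, where $\mu_N\to m_0$ weakly and $\sup_N\int e^{c_0|x|^2}d\mu_N<\infty$ for some $c_0>0$. We set
\[
\eta_N=|\theta_N-\theta|+|\rho_N-\rho|+\|\mu_N-m_0\|_{-k}.
\]
\end{assumption}

\begin{remark}
The lower bounds in \eqref{hahn} are uniform versions of Hahn's stability conditions for oligopoly \cite{Hahn}. For a cost of {\it Cournot form}
\begin{equation}\label{cournot}
L_l(a,s)=\ell_l(a)+(a+q_l)\Psi_l(s),\qquad q_l\in\R,
\end{equation}
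they read $\ell_l''+\theta'\Psi_l'\ge\lambda$ and $\Psi_l'+\theta'(a+q_l)\Psi_l''\ge\lambda$. Condition \eqref{slack} ensures that the bound on the controls is not active in the limit. The linear model \eqref{linear} satisfies Assumption \ref{as.market}, with $s_*=K$, exactly when $(\gamma+\min\Theta)(R-1)\ge2K$. In particular, $\gamma=0$ is allowed if $\min\Theta>0$.
\end{remark}

Lemma \ref{lem.maps} below shows that \eqref{alpha} defines smooth functions $\alpha=\alpha_\theta$ and $H=H_\theta$ on $[-K,K]^d\times[-s_*,s_*]^d$. It also shows that for each $\nu\in\cP([-K,K]^d)$ the equation
\begin{equation}\label{clear}
\int\alpha_\theta(p,s)\,\nu(dp)=\rho s
\end{equation}
has a unique solution $s=\Sigma(\nu)=\Sigma_{\theta,\rho}(\nu)$ in $[-s_*,s_*]^d$.

\subsection{Equilibria and weak solutions}

Except in Appendix \ref{app.A}, we work in the frame which moves with the common noise $B=\sqrt{2\sigma_0}W^0$. That is, we rename $X^i-B$ as $X^i$. Then $dX^i=a^idt+\sqrt2\,dW^i$, and the running state cost becomes
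\[
F_t(x,m)=F\big(x+B_t,(\mathrm{Id}+B_t)_\#m\big).
\]
The terminal cost $G_T$ is defined in the same way. Both satisfy Assumption \ref{as.state} with deterministic constants.

A {\it profile} consists of a filtered probability space satisfying the usual conditions, a Brownian motion $(W^0,\dots,W^N)$ for this filtration, $\cF_0$-measurable initial states, and progressive $A$-valued processes $a^1,\dots,a^N$. A deviation of player $i$ is a progressive $A$-valued process $b$. It acts through the Girsanov measure $\PP^b$ under which $W^i-2^{-1/2}\int_0^\cdot(b-a^i)dt$ and the other $W^j$ form a Brownian motion. Thus $X^i$ has drift $b$ under $\PP^b$, while the other players keep their rules. The cost of the deviation is
\[
J^i_t(b)=\E^b_t\bigg[\int_t^T\Big(L\big(b_\tau,S^N_\tau+\theta_N(b_\tau-a^i_\tau)\big)+F_\tau(X^i_\tau,m^N_\tau)\Big)d\tau+G_T(X^i_T,m^N_T)\bigg].
\]
We write $J^i_t=J^i_t(a^i)$ and $Y^i_t=\essinf_bJ^i_t(b)$, and take c\`adl\`ag versions. The {\it regret} of player $i$ is $\cR^i=J^i-Y^i$.

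\begin{definition}\label{def.eq}
A profile is an {\it $\eps$-equilibrium} if $\avg\E\big[\sup_t|\cR^i_t|^2\big]\le\eps^2$.
\end{definition}

If the filtration is generated by $(\bX,W^0)$, profiles are the path-dependent closed-loop strategies. A larger filtration models a public signal. The regret is a non-negative supermartingale by Lemma \ref{lem.best}, so a $0$-equilibrium is precisely a Nash equilibrium.

A {\it flow} is a continuous adapted process with values in $\cP(\R^d)$. Given a flow $m$ on a filtered space with a Brownian motion $W^0$, consider the backward problem
\begin{equation}\label{back}
u_t=\E_t\bigg[G_T(\cdot,m_T)+\int_t^T\Big(\Delta u_\tau-H(Du_\tau,S_\tau)+F_\tau(\cdot,m_\tau)\Big)d\tau\bigg],\qquad S_t=\Sigma\big((Du_t)_\#m_t\big).
\end{equation}
We require $u$ to be adapted and c\`adl\`ag in $\V$, with $Du\in[-K,K]^d$ and with $\|Du_t\|_{k+1}$ bounded by a constant.

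\begin{definition}
A {\it weak solution} of \eqref{LS} consists of such a space and a triple $(m,u,S)$ which satisfies \eqref{back} and, almost surely, the second line of \eqref{LS} in the sense of distributions.
\end{definition}

\subsection{Main results}

We first record that the finite game is well posed.

\begin{proposition}\label{prop.N}
For each $N$ there is a Nash equilibrium. Every Nash equilibrium is given by the Markovian feedback $\ba^N(\diag\bu^N)$ of \eqref{nash}. In particular, its law is unique.
\end{proposition}

We view $(W^0,m^N,S^N)$ as a random element of $C([0,T];\R^d)\times C([0,T];\cP(\R^d))\times L^1(0,T;\R^d)$.

\begin{theorem}[Characterization of the limits]\label{thm.limit}
Let Assumptions \ref{as.state}--\ref{as.scale} hold.
\begin{enumerate}
\item For any sequence of $\eps_N$-equilibria with $\eps_N\to0$, the laws of $(W^0,m^N,S^N)$ are tight. Every limit point is the law of $(W^0,m,S)$ for a weak solution of \eqref{LS}.
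\item Every weak solution is the limit, in this sense, of $\eps_N$-equilibria with $\eps_N\le C(N^{-1/2}+\eta_N)$. If $\sigma_0=0$ and the solution is deterministic, these can be taken Markovian.
\end{enumerate}
\end{theorem}

\begin{theorem}[Uniqueness and rate]\label{thm.rate}
Let Assumptions \ref{as.state}--\ref{as.scale} hold, together with one of the following conditions.
\begin{itemize}
\item[(a)] The horizon $T$ is sufficiently small, the other data being fixed.
\item[(b)] We have $0\in\Theta$, the cost $L$ has the form \eqref{cournot}, and $\langle\Phi(\cdot,m)-\Phi(\cdot,m'),m-m'\rangle\ge0$ for $\Phi\in\{F,G\}$ and all $m,m'$. Moreover $\theta\le\theta_0$, where $\theta_0>0$ depends only on $T$ and the data in Assumptions \ref{as.state} and \ref{as.market}.
\end{itemize}
Then \eqref{LS} has a solution $(m,u,S)$ adapted to $W^0$, and every weak solution coincides with it. Every $\eps$-equilibrium with $\eps\le1$ satisfies
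\begin{multline*}
\sup_t\E\|m^N_t-m_t\|_{-k}^2+\E\Big(\int_0^T|S^N_t-S_t|\,dt\Big)^2\\
+\avg\E\bigg[|J^i_0-u_0(\xi^i)|^2+\int_0^T\big|a^i_t-\alpha(Du_t(X^i_t),S_t)\big|^2dt\bigg]\le C\delta_N,
\end{multline*}
where
\begin{equation}\label{delta}
\delta_N=\frac{(\log N)^{d+1}}N+\eta_N^2+\eps.
\end{equation}
\end{theorem}

For the exact equilibrium we have $J^i_0=u^{N,i}(0,\xi^1,\dots,\xi^N)$, so this includes convergence of the Nash system.

The last theorem concerns constant impact. In the {\it open-loop} game, controls are $A$-valued processes adapted to the noises and initial states, and a deviation leaves the control processes of the other players unchanged.

\begin{theorem}[Constant impact]\label{thm.critical}
Let $d=1$, $\sigma_0=0$ and $F=0$. Let $L$ be given by \eqref{linear} with any $\gamma\ge0$, and let $\theta_N=\theta>0$ be arbitrary.
\begin{enumerate}
\item Suppose that Assumptions \ref{as.state}--\ref{as.scale} hold, that $G=G(x)$ is even, convex and non-constant, and that $\mu_N=m_0$ is symmetric. Then the open-loop game has a unique equilibrium, whose empirical flow converges to a deterministic flow $m^{\mathrm{OL}}$. No subsequence of closed-loop $\eps_N$-equilibria with $\eps_N\to0$ has empirical flows converging in law to $m^{\mathrm{OL}}$.
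\item There are $T,R,z>0$ and a convex $G=G(x)$, satisfying Assumptions \ref{as.state} and \ref{as.market}, with the following properties. Write $\mu^b=\frac12(\delta_{b-z}+\delta_{b+z})$.
\begin{itemize}
\item[(i)] For all $b$ in a non-empty open interval, \eqref{LS} with $m_0=\mu^b$ has at least three deterministic solutions with distinct prices.
\item[(ii)] There are a subsequence of $N$ and a convergent sequence $(b_N)$ such that, in the exact closed-loop equilibria with $\mu_N=\mu^{b_N}$, the pair $(m^N,S^N)$ converges in law to a limit in which neither the flow nor the price is deterministic.
\end{itemize}
\end{enumerate}
\end{theorem}

\begin{remark}
In the notation of MFGC, the running cost in Theorem \ref{thm.critical} is $\frac\gamma2a^2+\kappa a\int a'\mu(dx',da')$ with $\kappa=N\theta$. For every $\kappa\ge0$, this cost and a convex $G(x)$ are both Lasry--Lions and displacement monotone.
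\end{remark}

\section{Analysis of the static game}\label{sec.static}

The static game splits over the $d$ goods, so we take $d=1$ in the proofs of this section.

\begin{lemma}\label{lem.maps}
For all $\theta\in\Theta$ and $\rho\ge0$, the map $\alpha_\theta$ is well defined and smooth on $[-K,K]^d\times[-s_*,s_*]^d$, with values in $[1-R,R-1]^d$. The map $\Sigma_{\theta,\rho}$ is well defined, and
\begin{equation}\label{residual}
|s-\Sigma_{\theta,\rho}(\nu)|\le C\bigg|\int\alpha_\theta(p,s)\,\nu(dp)-\rho s\bigg|\qquad\text{for all }s\in[-s_*,s_*]^d.
\end{equation}
Both maps are Lipschitz in $(\theta,\rho)$, uniformly in their other arguments.
\end{lemma}

\begin{proof}
By \eqref{hahn} and \eqref{slack}, we have $M(1-R,s)+p\le0\le M(R-1,s)+p$. The implicit function theorem gives the first claim, together with $\partial_s\alpha_\theta\le-\lambda/\Lambda$ and $|\partial_\theta\alpha_\theta|\le\Lambda/\lambda$. By \eqref{slack} we also have $\alpha_\theta(p,s_*)\le0\le\alpha_\theta(p,-s_*)$. Hence $s\mapsto\int\alpha_\theta(p,s)\nu(dp)-\rho s$ has a zero in $[-s_*,s_*]$ and has slope at most $-\lambda/\Lambda$. This proves \eqref{residual}. Taking $s=\Sigma_{\theta',\rho'}(\nu)$ there gives the last claim.
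\end{proof}

In particular, for maps $p,p':\R^d\to[-K,K]^d$ with $\|p\|_k\le C_0$, the bound \eqref{residual} gives
\begin{equation}\label{Slip}
|\Sigma(p_\#m)-\Sigma(p'_\#m')|\le C\|p-p'\|_0+C(C_0)\|m-m'\|_{-k}.
\end{equation}

Now let $\ba\in A^N$, $\bz\in(\R^d)^N$ and $s=\theta_N\sum_ja^j$. The static regret of player $i$ is
\begin{equation}\label{staticregret}
r^i(\ba,z^i)=h^i(a^i)-\min_{b\in A}h^i(b),\qquad h^i(b)=L\big(b,s+\theta_N(b-a^i)\big)+b\cdot z^i.
\end{equation}
For $d=1$, with $M$ the marginal cost for $\theta_N$, we have $(h^i)'(a^i)=M(a^i,s)+z^i$ and $\lambda\le(h^i)''\le C$. The next lemma uses the classical reduction of a Cournot game to one equation for the aggregate, as in \cite{SY}.

\begin{lemma}\label{lem.aN}
For each $\bz$ there is a unique $\ba=\ba^N(\bz)$ with $r^i(\ba,z^i)=0$ for all $i$. Moreover,
\[
\sum_i|a^{N,i}(\bz)-a^{N,i}(\bz')|\le C\sum_i|z^i-z'^i|.
\]
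\end{lemma}

\begin{proof}
Let $\pi(z,s)$ be the unique $a\in A$ such that $(M(a,s)+z)(b-a)\ge0$ for all $b\in A$. This function is Lipschitz, and it is non-increasing in $s$. By convexity of $h^i$, we have $r^i=0$ if and only if $a^i=\pi(z^i,s)$. The equation $s=\theta_N\sum_j\pi(z^j,s)$ has exactly one root, which proves the first claim.

Let $(\ba,s)$ and $(\ba',s')$ correspond to $\bz$ and $\bz'$, with $s'\ge s$. Put $\tilde a^i=\pi(z'^i,s)\ge a'^i$. Since $\sum a'^i\ge\sum a^i$, we have
\[
\sum_i|\tilde a^i-a'^i|=\sum_i(\tilde a^i-a'^i)\le\sum_i|\tilde a^i-a^i|\le\lambda^{-1}\sum_i|z^i-z'^i|.\qedhere
\]
\end{proof}

\begin{proposition}[Screening]\label{prop.screen}
Let $\ba,\bz,s$ be as above, and write $r^i=r^i(\ba,z^i)$ and $\bar r=\frac1N\sum_ir^i$. For $p^1,\dots,p^N\in[-K,K]^d$, set
\[
\hat s=\Sigma(m^N_{\bp}),\qquad\hat a^i=\alpha(p^i,\hat s),\qquad e=|\bz-\bp|_N+\sqrt{\bar r}+\bar r+\eta_N.
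\]
Then $|s-\hat s|\le Ce$ and $|a^i-\hat a^i|\le C\big(e+|z^i-p^i|+\sqrt{r^i}\big)$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem.maps}, at the price of an error $C\eta_N$ we may define $\hat s$ and $\hat a^i$ with $(\theta_N,\rho_N)$ in place of $(\theta,\rho)$. Write $\delta a^i=a^i-\hat a^i$, $\delta s=s-\hat s$ and $\delta z^i=z^i-p^i$. Then
\begin{equation}\label{avgid}
\avg\delta a^i=\rho_N\,\delta s.
\end{equation}
Since $M(\hat a^i,\hat s)+p^i=0$, there are $\lambda_1^i,\lambda_2^i\in[\lambda,\Lambda]$ such that
\[
g^i:=(h^i)'(a^i)=\lambda^i_1\delta a^i+\lambda^i_2\delta s+\delta z^i.
\]
For $b\in A$, compare $a^i$ with $a^i+\kappa(b-a^i)$, where $\kappa\in(0,1]$ is a constant with $\kappa\sup(h^i)''\le\lambda$. Taylor's formula gives
\begin{equation}\label{vi}
g^i(a^i-b)\le Cr^i+\frac\lambda2|a^i-b|^2.
\end{equation}
The choice $b=\hat a^i$ yields $|\delta a^i|\le C(|\delta s|+|\delta z^i|+\sqrt{r^i})$. It remains to bound $\delta s$.

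Suppose that $\delta s>0$, the other case being symmetric. Let $\omega=\min\{1,\lambda\,\delta s/(2\Lambda)\}$. Then $b=\hat a^i-\omega$ belongs to $A$, and $y^i:=(a^i-b)_+\le2R$. If $y^i>0$, then $\delta a^i=y^i-\omega$, and so $g^i\ge\lambda y^i+\frac\lambda2\delta s-|\delta z^i|$. By \eqref{vi},
\[
\frac\lambda2\,\delta s\,y^i\le Cr^i+|\delta z^i|\,y^i-\frac\lambda2(y^i)^2\le Cr^i+C\min\{|\delta z^i|,|\delta z^i|^2\}.
\]
This also holds if $y^i=0$. By \eqref{avgid}, the average of the $y^i$ is at least $\omega$. Averaging over $i$ therefore gives
\[
\min\{\delta s,\delta s^2\}\le C\bar r+C\min\{|\bz-\bp|_N,|\bz-\bp|_N^2\},
\]
which implies $\delta s\le Ce$.
\end{proof}

\section{Uniform in $N$ estimates for approximate equilibria}\label{sec.uniform}

\subsection{Preliminaries}

For flows on the same filtered space, let $\cD(m,m')^2=\sup_t\E\|m_t-m'_t\|_{-k}^2$. The next two lemmas are proved in Appendix \ref{app.B}.

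\begin{lemma}\label{lem.back}
For every flow $m$, the problem \eqref{back} has a unique solution $(u,S)$. It satisfies
\[
|Du|\le K_0,\qquad\|Du_t\|_{k+1}\le C,\qquad|u_t(0)|\le C(1+|W^0_t|).
\]
If $(u',S')$ corresponds to another flow $m'$, then $\sup_t\E\big[\|u_t-u'_t\|_{k+1}^2+|S_t-S'_t|^2\big]\le C\cD(m,m')^2$.
\end{lemma}

For a progressive vector field $b$ with $\|b_t\|_k\le C_0$, let $m^b$ be the flow which solves $\partial_tm=\Delta m-\dv(bm)$ pathwise, starting from $m_0$.

\begin{lemma}\label{lem.forward}
There is a constant $C$, depending also on $C_0$, such that any two such fields satisfy
\begin{equation}\label{forward1}
\|m^b_t-m^{b'}_t\|_{-k}\le C\int_0^t\langle|b_\tau-b'_\tau|,m^{b'}_\tau\rangle\,d\tau,
\end{equation}
and such that every profile satisfies
\begin{equation}\label{forward2}
\E\|m^N_t-m^b_t\|_{-k}^2\le C\bigg(\frac1N+\eta_N^2+\avg\E\int_0^t|a^i_\tau-b_\tau(X^i_\tau)|^2d\tau\bigg).
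\end{equation}
\end{lemma}

Given a flow $m$, solve \eqref{back} and set $\cT m=m^b$ with $b=\alpha(Du,S)$. Weak solutions of \eqref{LS} correspond to fixed points of $\cT$. The goal of this section is the following estimate, which needs neither monotonicity of $F$ and $G$ nor symmetry of the profile.

\begin{theorem}\label{thm.key}
Consider an $\eps$-equilibrium with $\eps\le1$. Let $(u,\hat S)$ solve \eqref{back} for the flow $m^N$, in the filtration of the profile, and set $\hat a^i_t=\alpha(Du_t(X^i_t),\hat S_t)$. Then, with $\delta_N$ as in \eqref{delta},
\[
\E\bigg[\avg\sup_t|J^i_t-u_t(X^i_t)|^2+\int_0^T|\ba_t-\hat\ba_t|_N^2\,dt+\Big(\int_0^T|S^N_t-\hat S_t|\,dt\Big)^2\bigg]+\cD(m^N,\cT m^N)^2\le C\delta_N.
\]
The constant depends on the initial laws only through the moment bound in Assumption \ref{as.scale}.
\end{theorem}

Suppose that $\Gamma_t=\E_t[\Gamma_T+\int_t^T\phi_\tau d\tau]$, with $\Gamma_T$ and $\int_0^T|\phi|\,d\tau$ square integrable. The {\it $W^i$-integrand} of $\Gamma$ is the process $\zeta$ for which the martingale $\Gamma+\int_0^\cdot\phi\,d\tau-\int_0^\cdot\zeta\cdot dW^i$ is orthogonal to $W^i$.

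\begin{lemma}\label{lem.bsde}
Let $\Gamma^1,\dots,\Gamma^N$ be of this form, with drivers $\phi^i$, and let $\zeta^i$ be the $W^i$-integrand of $\Gamma^i$. If $|\phi^i|\le C_0(|\zeta^i|+|\bm\zeta|_N)+\psi^i$ with $\psi^i\ge0$, then
\[
\E\bigg[\avg\sup_t|\Gamma^i_t|^2+\int_0^T|\bm\zeta_t|_N^2\,dt\bigg]\le C(C_0,T)\,\avg\E\bigg[|\Gamma^i_T|^2+\Big(\int_0^T\psi^i_t\,dt\Big)^2\bigg].
\]
\end{lemma}

\begin{proof}
Let $Q$ be the average on the right, and let $\omega(t)=\E\int_t^T|\bm\zeta|_N^2d\tau<\infty$. By orthogonality,
\[
\E\int_t^T|\zeta^i|^2d\tau\le\E\Big|\Gamma^i_T+\int_t^T\phi^id\tau\Big|^2.
\]
Splitting the last integral at $t'\ge t$ gives $\omega(t)\le C(t'-t)\omega(t)+C\omega(t')+CQ$. Iterating over intervals of length $1/(2C)$, we obtain $\omega(0)\le CQ$. Doob's inequality gives the remaining bound.
\end{proof}

\subsection{Best responses}

\begin{lemma}\label{lem.best}
For any profile there are square integrable processes $Z^i$ such that, with $r^i_t=r^i(\ba_t,Z^i_t)$,
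\begin{equation}\label{Yrep}
Y^i_t=\E_t\bigg[G_T(X^i_T,m^N_T)+\int_t^T\Big(L(a^i_\tau,S^N_\tau)+F_\tau(X^i_\tau,m^N_\tau)-r^i_\tau\Big)d\tau\bigg],
\end{equation}
and the $W^i$-integrand of $Y^i$ is $\sqrt2Z^i$. In particular $\cR^i_t=\E_t\int_t^Tr^i_\tau d\tau$. For an $\eps$-equilibrium,
\begin{equation}\label{regretbound}
\avg\E\int_0^Tr^i_t\,dt\le\eps,\qquad\avg\E\Big(\int_0^Tr^i_t\,dt\Big)^2\le4\eps^2.
\end{equation}
\end{lemma}

\begin{proof}
The map $z\mapsto r^i(\ba,z)$ is Lipschitz, with constant $\operatorname{diam}A$. A backward SDE with a Lipschitz driver and square integrable data has a unique square integrable solution in any filtration, provided that a martingale term orthogonal to the Brownian motion is included \cite[Section 5]{EPQ}. So \eqref{Yrep} has a solution $(\tilde Y,Z^i)$.

Under $\PP^b$, the term $\sqrt2\int Z^i\cdot dW^i$ acquires the drift $Z^i\cdot(b-a^i)$, and the orthogonal term acquires none. The density has all moments, so the resulting local martingales are martingales. Hence
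\[
J^i_t(b)-\tilde Y_t=\E^b_t\int_t^T\big(h^i_\tau(b_\tau)-\min_Ah^i_\tau\big)d\tau,
\]
where $h^i_\tau$ is given by \eqref{staticregret} at $(\ba_\tau,Z^i_\tau)$. The right side is non-negative and vanishes for the pointwise minimizer. Thus $\tilde Y=Y^i$.

The first bound in \eqref{regretbound} is now immediate. The second follows from the Cauchy--Schwarz inequality and
\[
\E\Big(\int_0^Tr^i_tdt\Big)^2=2\E\int_0^Tr^i_t\cR^i_t\,dt\le2\E\Big[\sup_t\cR^i_t\int_0^Tr^i_tdt\Big].\qedhere
\]
\end{proof}

\subsection{The influence of one player}

Let $(u,\hat S)$ be as in Theorem \ref{thm.key}. By Lemma \ref{lem.back},
\[
\cM_t=u_t+\int_0^t\Big(\Delta u_\tau-H(Du_\tau,\hat S_\tau)+F_\tau(\cdot,m^N_\tau)\Big)d\tau
\]
is a $\V$-valued martingale with $\|\cM_T\|_\V\le C(1+\sup_t|W^0_t|)$. By Burkholder's inequality, its scalar predictable bracket satisfies $\E\langle\cM\rangle_T^2\le C$. Decompose it as
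\[
\cM=\cM_0+\sum_{i=1}^N\int_0^\cdot v^i\cdot dW^i+\cM^\perp,
\]
where $v^i$ takes values in $\V^d$ and $\cM^\perp$ is orthogonal to $W^1,\dots,W^N$. Set
\[
p^i_t=Du_t(X^i_t),\qquad V^i_t=|v^i_t(X^i_t)|+|Dv^i_t(X^i_t)|.
\]

\begin{lemma}\label{lem.influence}
We have $\E\int_0^T|\bm V_t|_N^2\,dt\le CN^{-1}(\log N)^{d+1}$. Moreover,
\begin{equation}\label{urep}
u_t(X^i_t)=\E_t\bigg[G_T(X^i_T,m^N_T)+\int_t^T\Big(L(\hat a^i,\hat S)+F_\tau(X^i,m^N)+(\hat a^i-a^i)\cdot p^i-\sqrt2\dv v^i(X^i)\Big)d\tau\bigg],
\end{equation}
and the $W^i$-integrand of $u(X^i)$ is $\sqrt2p^i+v^i(X^i)$.
\end{lemma}

\begin{proof}
Orthogonality gives $\sum_i\int_0^T\|v^i_t\|_\V^2dt\le\langle\cM\rangle_T$. Let $X_*=1+\max_i\sup_t|X^i_t|$. The drifts are bounded and the initial states are uniformly sub-Gaussian, so a union bound gives $\E X_*^{4d+4}\le C(\log N)^{2d+2}$. By \eqref{sobolev} and the Cauchy--Schwarz inequality,
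\[
\sum_{i=1}^N\E\int_0^T|V^i_t|^2dt\le C\,\E\big[X_*^{2d+2}\langle\cM\rangle_T\big]\le C(\log N)^{d+1}.
\]

Next, $\delta_{X^i}$ is a continuous $\V^*$-valued semimartingale. The product rule for its pairing with $u$ gives
\[
d\,u_t(X^i_t)=\Big(H(p^i,\hat S)-F_t(X^i,m^N)+a^i\cdot p^i+\sqrt2\dv v^i(X^i)\Big)dt+\sqrt2\,p^i\cdot dW^i+\langle d\cM,\delta_{X^i}\rangle.
\]
Here the two Laplacians have cancelled, and the divergence term is the covariation of $\cM$ and $\delta_{X^i}$. The last term is a square integrable martingale, since its bracket is at most $CX_*^{2d+2}\langle\cM\rangle_T$. Its $W^i$-integrand is $v^i(X^i)$. Since $-H(p^i,\hat S)=L(\hat a^i,\hat S)+\hat a^i\cdot p^i$, we obtain \eqref{urep}.
\end{proof}

\subsection{Completing the proof of Theorem \ref{thm.key}}

Let $\Gamma^i=Y^i-u(X^i)$, so that $\Gamma^i_T=0$. By \eqref{Yrep} and \eqref{urep}, its driver and its $W^i$-integrand are
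\begin{equation}\label{phi}
\begin{aligned}
\phi^i&=L(a^i,S^N)-L(\hat a^i,\hat S)+(a^i-\hat a^i)\cdot p^i-r^i+\sqrt2\dv v^i(X^i),\\
\zeta^i&=\sqrt2(Z^i-p^i)-v^i(X^i).
\end{aligned}
\end{equation}
Since $D_sL$, $\hat S$ and $p^i$ are bounded,
\[
|\phi^i|\le C\big(|S^N-\hat S|+|a^i-\hat a^i|+r^i+V^i\big).
\]
The measure $(Du_t)_\#m^N_t$ is the empirical measure of $\bp_t$. So Proposition \ref{prop.screen} applies with $\bz=\bZ_t$, and it gives $|\phi^i|\le C(|\zeta^i|+|\bm\zeta|_N)+\psi^i$ with
\[
\psi^i=C\big(V^i+|\bm V|_N+\sqrt{r^i}+r^i+\sqrt{\bar r}+\bar r+\eta_N\big).
\]
By \eqref{regretbound}, Lemma \ref{lem.influence} and Jensen's inequality, $\avg\E(\int_0^T\psi^idt)^2\le C\delta_N$. Lemma \ref{lem.bsde} now gives
\[
\E\bigg[\avg\sup_t|Y^i_t-u_t(X^i_t)|^2+\int_0^T|\bZ_t-\bp_t|_N^2\,dt\bigg]\le C\delta_N.
\]
Since $J^i=Y^i+\cR^i$, the bound on the costs follows. Proposition \ref{prop.screen} and \eqref{regretbound} give the bound on the price. Since $A$ is bounded, the same proposition also gives
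\[
|\ba-\hat\ba|_N^2\le C\big(|\bZ-\bp|_N^2+\bar r+\eta_N^2\big),
\]
and hence the bound on the controls. Finally, \eqref{forward2} with $b=\alpha(Du,\hat S)$ bounds $\cD(m^N,\cT m^N)$. \qed

\section{Identification of the limit via compactness}\label{sec.compact}

\begin{proof}[Proof of Theorem \ref{thm.limit}(1)]
Write $(\hat u^N,\hat S^N)$ for the pair in Theorem \ref{thm.key}.

\textbf{Step 1: tightness.} The drifts are bounded. So $\sup_t\langle|x|,m^N_t\rangle$ and the $\frac14$-H\"older seminorm of $m^N$ in the $1$-Wasserstein distance have bounded expectations. Hence $(m^N)$ is tight.

For the martingale $\cM$ of Section \ref{sec.uniform} we have $\int_0^{T-h}\E\|\cM_{t+h}-\cM_t\|_\V^2dt\le h\E\langle\cM\rangle_T$. It follows that
\[
\E\int_0^{T-h}\|\hat u^N_{t+h}-\hat u^N_t\|_\V^2\,dt\le Ch,\qquad\text{and so}\qquad\E\|\hat u^N\|^2_{W^{1/4,2}(0,T;\V)}\le C.
\]
On the event $\{\sup_t|W^0_t|\le n\}$, the process $\hat u^N$ stays in a fixed compact subset of $\V$. A bounded subset of $W^{1/4,2}(0,T;\V)$ whose elements take values in a fixed compact set is relatively compact in $L^2(0,T;\V)$ \cite[Theorem 1]{Si}. So $(\hat u^N)$ is tight in $L^2(0,T;\V)$.

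Convergence in $\V$ implies convergence in $C^2_{\mathrm{loc}}$. By \eqref{residual}, $\hat S^N\in L^1$ is therefore a fixed continuous function of $(m^N,\hat u^N)$. Since $\|S^N-\hat S^N\|_{L^1}\to0$ in probability, $(S^N)$ is tight as well.

\textbf{Step 2: the forward equation.} Let $(W^0,m,u,S)$ be a limit in law of $(W^0,m^N,\hat u^N,S^N)$. Then $S_t=\Sigma((Du_t)_\#m_t)$, and the bounds of Lemma \ref{lem.back} hold for almost every $t$. In a Skorokhod representation, $\alpha(D\hat u^N,\hat S^N)\to\alpha(Du,S)$ in $L^1(0,T;C_{\mathrm{loc}})$. By Theorem \ref{thm.key}, $(\cT m^N)_t\to m_t$ in probability for each $t$. We may thus pass to the limit in the weak form of the equation for $\cT m^N$, and we obtain the second line of \eqref{LS}.

\textbf{Step 3: the backward equation.} Let $\Xi_t$ denote the expression inside the conditional expectation in \eqref{back}. Let $\cG_t$ be generated by the restrictions of $(W^0,m,u)$ to $[0,t]$. If $\Upsilon$ is a bounded continuous function of these restrictions, $t'>t$ and $x\in\R^d$, then
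\[
\E\bigg[\Upsilon\int_t^{t'}\big(u_\tau(x)-\Xi_\tau(x)\big)d\tau\bigg]=0.
\]
Indeed, this holds for each $N$, the quantity in brackets is a continuous functional, and it is bounded in $L^2$. Consequently, for almost every $\tau$ we have $\E[u_\tau-\Xi_\tau|\cG_t]=0$ for all rational $t<\tau$.

The filtration $(\cG_t)$ is left-continuous. By Lebesgue differentiation, $u_\tau$ is $\cG_\tau$-measurable up to null sets for almost every $\tau$. Thus $u_\tau=\E[\Xi_\tau|\cG_\tau]$ for almost every $\tau$.

Let $(\cF_t)$ be the usual augmentation of $(\cG_t)$. The martingales $\E[\Xi_0|\cG_t]$ and $\E[\Xi_0|\cF_t]$ agree at all but countably many times, and $\Xi_0-\Xi_t$ is continuous and adapted. So $u$ has a c\`adl\`ag version satisfying \eqref{back}, and this version inherits the bounds on $Du$. Finally, the independence of the future increments of $W^0$ from the past passes to the limit. Hence $W^0$ is an $(\cF_t)$-Brownian motion.
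\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.limit}(2)]
Let $(m,u,S)$ be a weak solution. Enlarge its space by independent $(\xi^i,W^i)_{i=1}^N$, and let the players use
\[
\ba_t=\ba^N(\bp_t),\qquad p^i_t=Du_t(X^i_t).
\]
The state equation has bounded Lipschitz coefficients, so this defines a profile. It is Markovian if $\sigma_0=0$ and $u$ is deterministic.

Put $\hat a^i=\alpha(p^i,S)$ and $e_t=\eta_N+\|m^N_t-m_t\|_{-k}$. Proposition \ref{prop.screen} with $\bz=\bp$, together with \eqref{Slip}, gives
\[
|S^N_t-S_t|+\max_i|a^i_t-\hat a^i_t|\le Ce_t.
\]
By \eqref{forward2} and Gronwall's lemma, $\sup_t\E e_t^2\le C(N^{-1}+\eta_N^2)$. Since $(m^N)$ is tight, it follows that $(m^N,S^N)\to(m,S)$ in probability.

It remains to bound the regret. Since $u$ is independent of $W^i$, formula \eqref{urep} holds with $v^i=0$ and with $(m,S)$ in place of $(m^N,\hat S)$. So $J^i-u(X^i)$ has terminal value bounded by $Ce_T$ and driver bounded by $Ce_t$. The driver of $Y^i-u(X^i)$ contains the additional term $-r^i(\ba,Z^i)$. Because $r^i(\ba,p^i)=0$, this term is bounded by $C|Z^i-p^i|$, and $\sqrt2(Z^i-p^i)$ is the $W^i$-integrand of $Y^i-u(X^i)$. Applying Lemma \ref{lem.bsde} to both differences, we obtain
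\[
\avg\E\sup_t|\cR^i_t|^2\le C(N^{-1}+\eta_N^2).\qedhere
\]
\end{proof}

\section{The monotone case and short horizons}\label{sec.mono}

Theorem \ref{thm.rate} rests on the following stability estimate.

\begin{proposition}\label{prop.stab}
Under condition (a) or (b) of Theorem \ref{thm.rate}, any two flows on the same filtered space satisfy
\[
\cD(m,m')\le C\big(\cD(m,\cT m)+\cD(m',\cT m')\big).
\]
\end{proposition}

\begin{proof}
Let $(u,S)$ and $(u',S')$ solve \eqref{back} for $m$ and $m'$. Write $a=\alpha(Du,S)$ and $n=\cT m$, and define $a'$ and $n'$ likewise. Set $\cD=\cD(m,m')$ and $e=\cD(m,n)+\cD(m',n')$. By Lemma \ref{lem.back},
\begin{equation}\label{alip}
\sup_t\E\big[\|a_t-a'_t\|_k^2+|S_t-S'_t|^2\big]\le C\cD^2.
\end{equation}
By \eqref{forward1}, this gives $\cD(n,n')\le CT\cD$, with a constant which does not increase when the horizon is shortened. Since $\cD\le e+\cD(n,n')$, case (a) follows.

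In case (b), the bounds \eqref{hahn} at $\theta'=0$ give $\ell_l''\ge\lambda$ and $\Psi_l'\ge\lambda$. The flows $n$ and $n'$ are Lipschitz in time with values in $\V^*$, and $n_0=n'_0$. The product rule for $\langle u-u',n-n'\rangle$ gives
\begin{multline}\label{duality}
\E\langle G_T(\cdot,m_T)-G_T(\cdot,m'_T),n_T-n'_T\rangle+\E\int_0^T\langle F_t(\cdot,m_t)-F_t(\cdot,m'_t),n_t-n'_t\rangle\,dt\\
=\E\int_0^T\big(\langle I,n_t\rangle+\langle I',n'_t\rangle\big)dt.
\end{multline}
Here $I=H(Du,S)-H(Du',S')+a\cdot(Du-Du')$, and $I'$ is obtained by exchanging primed and unprimed quantities. Replacing $n-n'$ by $m-m'$ and using monotonicity, we see that the left side of \eqref{duality} is at least $-C\cD e$.

Let $Q=D_sL(a,S)$ and $Q'=D_sL(a',S')$. By \eqref{alpha} we have $-Du'=D_aL(a',S')+\theta Q'$, and so
\begin{align*}
I&=L(a',S')-L(a,S)-(a-a')\cdot Du'\\
&\le-\frac\lambda2|a-a'|^2-(a+q)\cdot\big(\Psi(S)-\Psi(S')\big)+\theta(a-a')\cdot Q'.
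\end{align*}
The symmetric bound holds for $I'$.

The terms involving $\Psi$ add up to $-(\Psi(S)-\Psi(S'))\cdot(\langle a,n\rangle-\langle a',n'\rangle)$. We have $\langle a,m\rangle=\rho S$ and $\langle a',m'\rangle=\rho S'$, and $\Psi$ is monotone. So these terms are at most
\[
C|S-S'|\big(\|n-m\|_{-k}+\|n'-m'\|_{-k}\big),
\]
and their expectation is at most $C\cD e$. The terms involving $\theta$ add up to
\[
\theta\langle(a-a')\cdot Q',n-n'\rangle+\theta\langle(a-a')\cdot(Q'-Q),n'\rangle.
\]
By \eqref{alip}, their expectation is at most $C\theta\cD(\cD+e)$. Using \eqref{forward1} once more, we conclude that
\[
\cD^2\le2e^2+C\,\E\int_0^T\langle|a-a'|^2,n_t+n'_t\rangle\,dt\le2e^2+C\cD e+C\theta\cD^2.
\]
This proves the claim for $\theta\le\theta_0:=1/(2C)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.rate}]
Proposition \ref{prop.N} and Theorem \ref{thm.limit} give a weak solution on a Polish path space. By Proposition \ref{prop.stab}, two solutions on the same filtered space coincide. We now use the Yamada--Watanabe argument, as in \cite{CDL}.

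Couple two copies of the weak solution so that they have the same $W^0$ and are conditionally independent given $W^0$. For $E\in\cF_t$, the variable $\PP(E|W^0)$ depends only on $W^0|_{[0,t]}$. So if $\cM$ is a martingale of the first copy and $E_1,E_2\in\cF_t$, the coupling satisfies
\[
\E\big[(\cM_T-\cM_t)1_{E_1\times E_2}\big]=\E\big[(\cM_T-\cM_t)1_{E_1}\PP(E_2|W^0)\big]=0.
\]
Hence both copies are solutions in the product filtration, and they coincide. Being conditionally independent, they are functions of $W^0$, and they are adapted to its filtration by the same observation. This solution remains a solution in any filtration for which $W^0$ is a Brownian motion. So it equals every weak solution.

Place this solution on the space of a given $\eps$-equilibrium. Proposition \ref{prop.stab} and Theorem \ref{thm.key} give $\cD(m^N,m)^2\le C\delta_N$. The other bounds follow from Theorem \ref{thm.key} and the stability estimate in Lemma \ref{lem.back}.
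\end{proof}

\section{The case of constant impact}\label{sec.critical}

We work in the setting of Theorem \ref{thm.critical}, with $\Theta=\{\theta\}$ and $\rho=0$. Let $c>1$ be as in \eqref{cdef}, and set
\[
g=\frac{G'}{\gamma+\theta},\qquad w=\frac{\partial_xu}{\gamma+\theta},\qquad P=\frac S{\gamma+\theta}.
\]
Then $\alpha=-(w+P)$ and $H=\frac c2(\gamma+\theta)(w+P)^2$. Deterministic solutions of \eqref{LS} therefore correspond to solutions of
\begin{equation}\label{reduced}
\begin{cases}
-\partial_tw-\partial_{xx}w+c(w+P)\partial_xw=0,& w(T,\cdot)=g,\\
dX_t=-\big(w(t,X_t)+P_t\big)dt+\sqrt2\,dW_t,& X_0\sim m_0,\\
P_t=-\E\,w(t,X_t),
\end{cases}
\end{equation}
with $m_t$ the law of $X_t$. One recovers $u$ by integrating in $x$ and adding a function of $t$. Let $v^c$ be the bounded smooth solution of the Burgers equation
\[
-\partial_tv-\partial_{xx}v+c\,v\,\partial_xv=0,\qquad v(T,\cdot)=g,
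\]
and let $v^1$ be the solution with $c$ replaced by $1$. Both are bounded by $\sup|g|$. For a given bounded $P$, the solution of the first line of \eqref{reduced} is
\begin{equation}\label{shift}
w(t,x)=v^c(t,x+y_t),\qquad y_t=-c\int_t^TP_\tau\,d\tau.
\end{equation}

If the flow of a weak solution is deterministic, then so is $(u,S)$, by uniqueness in Lemma \ref{lem.back}. If its price is deterministic, then $u$ is given by \eqref{shift}, by the argument in Step 4 of the proof of that lemma. The flow is then deterministic too.

\subsection{Open-loop and closed-loop limits}

\begin{proof}[Proof of Theorem \ref{thm.critical}(1)]
For open-loop controls, set
\[
\Pi_0(\ba)=\avg\E\bigg[\int_0^T\frac{\gamma+\theta}2|a^i_t|^2dt+G(X^i_T)\bigg],\qquad\Pi(\ba)=\Pi_0(\ba)+\frac\theta{2N}\E\int_0^T\Big|\sum_ja^j_t\Big|^2dt.
\]
The difference between $N\Pi$ and the cost of player $i$ does not depend on $a^i$. Since $\Pi$ is differentiable and strongly convex, its minimizer $\ba$ is the unique open-loop equilibrium.

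The minimizer $\hat\ba$ of $\Pi_0$ is given by the feedback $-v^1$ applied to each player's own state. Its components are i.i.d., and they have mean zero by symmetry. The controls $\tilde a^i=\hat a^i-\frac1N\sum_j\hat a^j$ are admissible, since $(\gamma+\theta)R\ge2K$, and they sum to zero. Hence
\[
\Pi_0(\hat\ba)+\frac{\gamma+\theta}2\E\int_0^T|\ba-\hat\ba|_N^2dt\le\Pi(\ba)\le\Pi(\tilde\ba)=\Pi_0(\tilde\ba)\le\Pi_0(\hat\ba)+CN^{-1/2}.
\]
So the empirical flow converges to the flow $m^{\mathrm{OL}}$ with drift $-v^1$.

If closed-loop flows converged to $m^{\mathrm{OL}}$, Theorem \ref{thm.limit} would give a solution of \eqref{reduced} with $m=m^{\mathrm{OL}}$. Subtracting the two forward equations gives $\partial_x((w+P-v^1)m_t)=0$ for almost every $t$. A finite measure on $\R$ with zero derivative vanishes, and $m_t$ has full support for $t>0$. So $w+P=v^1$. Subtracting the backward equations now gives
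\[
P_t=(c-1)\int_t^T(v^1\partial_xv^1)(\tau,x)\,d\tau\qquad\text{for all }x.
\]
The right side is odd in $x$, so it vanishes identically. Hence $gg'=0$. Since $g$ is odd, $g=0$ and $G$ is constant, which is a contradiction.
\end{proof}

\subsection{Reduction to a scalar equation}

For $\chi\in\R$, let $Z$ solve the McKean--Vlasov equation
\begin{equation}\label{mkv}
dZ_t=-\big(v^c(t,Z_t)+(c-1)\E\,v^c(t,Z_t)\big)dt+\sqrt2\,dW_t,\qquad Z_0\sim\mu^\chi,
\end{equation}
and set $f(\chi)=\E Z_T$. The coefficients are bounded and Lipschitz. So $f$ is continuous and $f(\chi)-\chi$ is bounded.

\begin{lemma}\label{lem.scalar}
A number $\chi$ satisfies $f(\chi)=b$ if and only if $\chi=b-c\int_0^TP_tdt$ for some solution of \eqref{reduced} with $m_0=\mu^b$.
\end{lemma}

\begin{proof}
Given a solution of \eqref{reduced}, define $y$ by \eqref{shift}. Then $Z=X+y$ solves \eqref{mkv} with $\chi=b+y_0$. The drift of $X$ has mean zero, so $f(\chi)=\E X_T=b$.

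Conversely, suppose that $f(\chi)=b$. Put $P_t=-\E\,v^c(t,Z_t)$ and $y_t=\E Z_t-b$. Then $\dot y=cP$, $y_T=0$ and $y_0=\chi-b$. So $X=Z-y$ and the function $w$ in \eqref{shift} solve \eqref{reduced}.
\end{proof}

\begin{lemma}\label{lem.fold}
There are $T,z>0$ and a smooth non-decreasing $g$, with $g'$ compactly supported, such that $f(\chi_1)>f(\chi_2)$ for some $\chi_1<\chi_2$.
\end{lemma}

\begin{proof}
\textbf{Step 1: the problem without noise.} Let $\beta=(c-1)/2>0$. For $g$ as in the statement, the formula
\[
v\big(t,y+c(1-t)g(y)\big)=g(y)
\]
defines a smooth solution of $-\partial_tv+cv\partial_xv=0$ on $[0,1]\times\R$, with bounded derivatives and with $v(1,\cdot)=g$. Consider the system
\begin{equation}\label{ode}
\dot Z_i=-v(t,Z_i)-\beta\big(v(t,Z_1)+v(t,Z_2)\big),\qquad Z_i(0)=\chi+\iota_i(1+c),\qquad i=1,2,
\end{equation}
where $\iota_1=1$ and $\iota_2=-1$. Set $f_0(\chi)=\frac12(Z_1(1)+Z_2(1))$. We will choose $g$ so that $f_0'(0)<0$.

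\textbf{Step 2: prescribing the curvature.} Let $A_1,A_2\ge0$ be smooth and compactly supported in $(0,1)$, with $c(1-t)A_i(t)<1$. Solve
\[
\dot p_i=\iota_i\beta A_i(p_1-p_2),\qquad\dot x_i=\iota_i\beta\big(1-c(1-t)A_i\big)(p_1-p_2),\qquad p_i(0)=x_i(0)=\iota_i.
\]
Then $p_1-p_2\ge2$, so $\dot x_1>0>\dot x_2$. We define $g$ on the disjoint intervals $x_1([0,1])$ and $x_2([0,1])$ by $g(x_i(t))=p_i(t)$. On these intervals
\[
g'(x_i(t))=\frac{A_i(t)}{1-c(1-t)A_i(t)}\ge0,
\]
and $g$ is constant near their endpoints. We extend $g$ to $[-1,1]$ as a smooth non-decreasing function, and by constants to the two remaining half-lines.

The curves $Z_i=x_i+c(1-t)p_i$ satisfy $v(t,Z_i)=p_i$ and
\[
\dot Z_i=\iota_i\beta(p_1-p_2)-cp_i=-p_i-\beta(p_1+p_2).
\]
So they solve \eqref{ode} with $\chi=0$. Along them,
\[
\partial_xv(t,Z_i)=\frac{g'(x_i)}{1+c(1-t)g'(x_i)}=A_i(t).
\]

\textbf{Step 3: the sign of $f_0'(0)$.} The derivatives $\zeta_i=\partial_\chi Z_i|_{\chi=0}$ solve
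\[
\dot\zeta_i=-A_i\zeta_i-\beta(A_1\zeta_1+A_2\zeta_2),\qquad\zeta_1(0)=\zeta_2(0)=1.
\]
Fix $\sigma\in(0,1)$. Since $(1-t)^{-1}$ is not integrable near $t=1$, we can choose $A_1$ supported strictly before $A_2$, with $\exp(-(1+\beta)\int_0^1A_i\,dt)=\sigma$ for both $i$.

Let $\kappa=\beta/(1+\beta)\in(0,1)$. While $A_1$ acts, $\zeta_1$ is multiplied by $\sigma$ and $\zeta_2-\kappa\zeta_1$ is conserved. So $(\zeta_1,\zeta_2)$ reaches $(\sigma,h)$, where $h=1-\kappa(1-\sigma)$. While $A_2$ acts, the roles are exchanged. Hence
\[
2f_0'(0)=\zeta_1(1)+\zeta_2(1)=\sigma-\kappa(1-\sigma)h+\sigma h\longrightarrow-\kappa(1-\kappa)\qquad\text{as }\sigma\to0.
\]
We fix $\sigma$ so that $f_0'(0)<0$, and then $\chi_0>0$ so that $f_0(0)>f_0(\chi_0)$.

\textbf{Step 4: adding noise.} Let $v_\nu$ solve $-\partial_tv_\nu-\nu\partial_{xx}v_\nu+cv_\nu\partial_xv_\nu=0$ on $[0,1]\times\R$, with terminal value $g$. The difference $\omega=v_\nu-v$ satisfies
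\[
-\partial_t\omega-\nu\partial_{xx}\omega+cv_\nu\partial_x\omega+c(\partial_xv)\omega=\nu\partial_{xx}v.
\]
So $|v_\nu-v|\le C\nu$ by the maximum principle. Define $f_\nu$ as in \eqref{mkv}, with horizon $1$, field $v_\nu$, noise $\sqrt{2\nu}\,W$ and $z=1+c$. Since $v$ is Lipschitz, Gronwall's lemma gives $|f_\nu-f_0|\le C\sqrt\nu$. Hence $f_\nu(0)>f_\nu(\chi_0)$ for small $\nu$.

Finally, we multiply time and space by $1/\nu$. This gives \eqref{mkv} with $T=1/\nu$, $z=(1+c)/\nu$ and terminal value $g(\nu\,\cdot)$, for which $f(\chi)=f_\nu(\nu\chi)/\nu$.
\end{proof}

\subsection{Failure of propagation of chaos}

\begin{proof}[Proof of Theorem \ref{thm.critical}(2)]
Take $T,z,g$ from Lemma \ref{lem.fold}. Let $G'=(\gamma+\theta)g$, and take $R$ large enough for Assumption \ref{as.market}. If $f(\chi_2)<b<f(\chi_1)$, the equation $f(\chi)=b$ has a root in each of $(-\infty,\chi_1)$, $(\chi_1,\chi_2)$ and $(\chi_2,\infty)$. So Lemma \ref{lem.scalar} proves (i).

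For (ii), let $S^{N,b}$ be the price in the exact equilibrium with initial law $\mu^b$, and set
\[
\chi^N(b)=b-\frac c{\gamma+\theta}\,\E\int_0^TS^{N,b}_t\,dt.
\]
The equilibrium feedback is bounded, is continuous for $t<T$, and does not depend on $b$. So $\chi^N$ is continuous, by Girsanov's formula. By Theorem \ref{thm.key},
\[
|\chi^N(b)-b|\le\frac{cTs_*}{\gamma+\theta}+o(1),
\]
uniformly for $b$ in compact sets. We can therefore fix $b_*>0$ such that $\chi^N(-b_*)<\chi_1<\chi_2<\chi^N(b_*)$ for large $N$. Let $b^j_N$ be the smallest $b\in[-b_*,b_*]$ with $\chi^N(b)=\chi_j$. By the intermediate value theorem, $b^1_N<b^2_N$.

Along a subsequence, $b^j_N\to b^j$ for $j=1,2$, and $b^1\le b^2$. By Theorem \ref{thm.limit}, we may also assume that the two sequences of equilibria converge in law to weak solutions with initial laws $\mu^{b^1}$ and $\mu^{b^2}$.

Suppose that both limits are deterministic. The variables $\int_0^TS^{N,b^j_N}_tdt$ are bounded in $L^2$ by Theorem \ref{thm.key}, so their expectations converge. Thus $\chi_j=b^j-c\int_0^TP^j_tdt$, where $P^j$ is the normalized price of the $j$-th limit. Lemma \ref{lem.scalar} then gives $b^1=f(\chi_1)>f(\chi_2)=b^2$, a contradiction. So one of the two limits is not deterministic. By the observation following \eqref{shift}, neither its flow nor its price is deterministic.
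\end{proof}

\begin{remark}\label{rmk.estimates}
A central estimate of \cite{JM2} is $|D_{ji}u^{N,i}|\le C(1_{i=j}+N^{-1})$, uniformly in large $N$. No such bound holds for the game just constructed. Indeed, by Lemma \ref{lem.aN} it would make the equilibrium feedback Lipschitz for the $\ell^1$ norm, uniformly in $N$. For Lipschitz $\phi$, resampling one pair $(\xi^j,W^j)$ would then change $\langle\phi,m^N_t\rangle$ by $O(1/N)$ in $L^2$. The Efron--Stein inequality would give $\operatorname{Var}\langle\phi,m^N_t\rangle\le C/N$, contradicting (ii).
\end{remark}

\appendix

\section{The game with a fixed number of players}\label{app.A}

\begin{proof}[Proof of Proposition \ref{prop.N}]
Here we use the original frame \eqref{state}, and constants may depend on $N$. The second order operator in \eqref{nash} is uniformly elliptic with constant coefficients, and the data are Lipschitz in $\bx$. By Lemma \ref{lem.aN}, $\ba^N$ is bounded and Lipschitz. So the nonlinearity is a locally Lipschitz function of the gradients, with at most linear growth.

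Picard iteration in Duhamel's formula gives a local solution with bounded gradient. This solution satisfies
\[
\|D\bu^N(t)\|_\infty\le C+C\int_t^T(\tau-t)^{-1/2}\big(1+\|D\bu^N(\tau)\|_\infty\big)d\tau.
\]
By the singular Gronwall lemma it extends to $[0,T]$. By interior parabolic regularity it is of class $C^{1,2}$ for $t<T$.

Let $\ba^*=\ba^N(\diag\bu^N)$. By Girsanov's theorem, \eqref{state} with this feedback has a weak solution, which is unique in law. Along it, It\^o's formula shows that $u^{N,i}(t,\bX_t)$ solves \eqref{Yrep} with $Z^i=D_iu^{N,i}$ and $r^i=0$. So this profile is a Nash equilibrium.

Now take any Nash equilibrium. By Lemma \ref{lem.best} we have $r^i=0$, so $\ba_t=\ba^N(\bZ_t)$. The process $\Gamma^i_t=Y^i_t-u^{N,i}(t,\bX_t)$ vanishes at time $T$, and its $W^i$-integrand is $\zeta^i=\sqrt2(Z^i-D_iu^{N,i})$. By \eqref{nash} and the gradient bound, its driver is bounded by $C|\ba-\ba^*(t,\bX)|_N\le C|\bm\zeta|_N$. Lemma \ref{lem.bsde} gives $\bm\zeta=0$. Hence $\ba_t=\ba^*(t,\bX_t)$.
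\end{proof}

\section{Proof of Lemmas \ref{lem.back} and \ref{lem.forward}}\label{app.B}

We use the smoothing estimate $\|e^{t\Delta}\phi\|_{j+1}\le Ct^{-1/2}\|\phi\|_j$, valid for $0<t\le T$. The norms $\|\cdot\|_j$ are convex and lower semicontinuous on $\V$, so the conditional Jensen inequality applies to them.

\begin{proof}[Proof of Lemma \ref{lem.back}]
Write $g=G_T(\cdot,m_T)$ and $f_\tau=F_\tau(\cdot,m_\tau)$.

\textbf{Step 1: Duhamel's formula.} In the class considered, the equation for $u$ in \eqref{back} is equivalent to
\begin{equation}\label{mild}
u_t=\E_t\bigg[e^{(T-t)\Delta}g+\int_t^Te^{(\tau-t)\Delta}\big(f_\tau-H(Du_\tau,S_\tau)\big)d\tau\bigg].
\end{equation}
Indeed, the expression $w_t$ in brackets satisfies $w_t=g+\int_t^T(\Delta w+f-H)d\tau$ pathwise. If \eqref{mild} holds, then $\E_\tau\Delta w_\tau=\Delta u_\tau$, and \eqref{back} follows. In particular $u$ has a c\`adl\`ag version. Conversely, if \eqref{back} holds and $E\in\cF_t$, then $\tau\mapsto\E[1_Eu_\tau]$ solves a deterministic heat equation on $[t,T]$ and has linear growth. This gives \eqref{mild}.

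\textbf{Step 2: a truncated problem.} Let $\vartheta:\R^d\to[-K,K]^d$ be smooth, with bounded derivatives, and equal to the identity on $[-K_0,K_0]^d$. Replace $H(Du_\tau,S_\tau)$ in \eqref{mild} by $\cN_\tau[Du_\tau]$, where
\[
\cN_\tau[p]=H\big(\vartheta\circ p,\Sigma((\vartheta\circ p)_\#m_\tau)\big).
\]
By \eqref{Slip}, $\cN_\tau$ is bounded and Lipschitz from $L^\infty$ to $L^\infty$. So the Picard iterates started from $0$ have uniformly bounded gradients. For large $\kappa$, their successive differences contract in the norm $\sup_te^{\kappa t}\operatorname{ess\,sup}\|\cdot\|_1$.

The second argument of $H$ does not depend on $x$. Hence the chain rule and interpolation give $\|\cN_\tau[p]\|_{k+1}\le C(1+\|p\|_{k+1})$ whenever $\|p\|_0\le C$. Using the same exponential weight, we see that the iterates satisfy $\|Du_t\|_{k+1}\le C$. Their limit solves the truncated problem and inherits this bound. It also satisfies $|u_t(0)|\le C(1+|W^0_t|)$.

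\textbf{Step 3: removing the truncation.} Fix $h\in\R^d$, and write $\nabla_h\phi=\phi(\cdot+h)-\phi$. We have $\nabla_h\cN_\tau[Du]=\beta\cdot D\nabla_hu$, for a progressive field $\beta$ which is bounded and Lipschitz in $x$. For $\tau\ge t$, let $\nu_\tau$ solve $\partial_\tau\nu=\Delta\nu+\dv(\beta\nu)$ pathwise, with $\nu_t=\delta_x$. This process is adapted, and it is Lipschitz in time with values in $\V^*$. By Step 1, which applies equally to the truncated problem, and the product rule,
\[
\nabla_hu_t(x)=\E_t\bigg[\langle\nabla_hg,\nu_T\rangle+\int_t^T\langle\nabla_hf_\tau,\nu_\tau\rangle\,d\tau\bigg].
\]
The right side is bounded by $K_0|h|$. So $|Du|\le K_0$, and the truncation is inactive.

\textbf{Step 4: stability and uniqueness.} By \eqref{Slip} and the smoothness of $H$,
\[
|S_\tau-S'_\tau|+\|H(Du_\tau,S_\tau)-H(Du'_\tau,S'_\tau)\|_k\le C\big(\|u_\tau-u'_\tau\|_{k+1}+\|m_\tau-m'_\tau\|_{-k}\big).
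\]
Let $y(t)=(\E\|u_t-u'_t\|_{k+1}^2)^{1/2}$, which is bounded by \eqref{mild}. By \eqref{mild} and Minkowski's inequality,
\[
y(t)\le C\cD(m,m')+C\int_t^T(\tau-t)^{-1/2}y(\tau)\,d\tau.
\]
The singular Gronwall lemma gives the stability estimate. Taking $m=m'$ gives uniqueness.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem.forward}]
Fix $t$, let $\|\phi\|_k\le1$, and set $\phi_\tau=e^{(t-\tau)\Delta}\phi$. Then
\begin{equation}\label{duh}
\langle\phi,m^b_t\rangle=\langle\phi_0,m_0\rangle+\int_0^t\langle b_\tau\cdot D\phi_\tau,m^b_\tau\rangle\,d\tau.
\end{equation}
We have $\|b_\tau\cdot D\phi_\tau\|_k\le C(t-\tau)^{-1/2}$ and $|D\phi_\tau|\le C$. Subtracting the same identity for $b'$ gives
\[
\|m^b_t-m^{b'}_t\|_{-k}\le C\int_0^t\Big((t-\tau)^{-1/2}\|m^b_\tau-m^{b'}_\tau\|_{-k}+\langle|b_\tau-b'_\tau|,m^{b'}_\tau\rangle\Big)d\tau.
\]
The singular Gronwall lemma yields \eqref{forward1}.

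By It\^o's formula, $m^N$ satisfies \eqref{duh} with the three additional terms
\[
\langle\phi_0,m^N_0-m_0\rangle,\qquad\avg\int_0^t\big(a^i_\tau-b_\tau(X^i_\tau)\big)\cdot D\phi_\tau(X^i_\tau)\,d\tau,\qquad\frac{\sqrt2}N\sum_{i=1}^N\int_0^tD\phi_\tau(X^i_\tau)\cdot dW^i_\tau.
\]
The last term is the pairing of $\phi$ with a $\V^*$-valued stochastic integral, so the identity holds for all $\phi$ simultaneously. By \eqref{sobolev} and the It\^o isometry, the mean square norm of this integral is at most $C/N$. By independence, we also have $\E\|m^N_0-\mu_N\|_{\V^*}^2\le C/N$. We now take the supremum over $\phi$ and then the $L^2(\PP)$ norm. The singular Gronwall lemma gives \eqref{forward2}.
\end{proof}

\end{document}
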